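\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\bX}{\mathbf X}\newcommand{\bZ}{\mathbf Z}\newcommand{\bW}{\mathbf W}
\newcommand{\bx}{\mathbf x}\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}\newcommand{\bv}{\mathbf v}
\newcommand{\bbeta}{\boldsymbol\beta}\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\bdelta}{\boldsymbol\delta}\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bkappa}{\boldsymbol\kappa}\newcommand{\bth}{\boldsymbol\vartheta}
\newcommand{\cI}{\mathcal I}\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}\newcommand{\cP}{\mathcal P}

\begin{document}
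\title{Efficiency bounds for quantile index regression\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile index regression fits a parametric conditional quantile function where data are plentiful and extrapolates it to the far tails. This paper finds the smallest asymptotic variance with which such a conditional quantile can be estimated when $s$ out of $p\gg n$ independent covariates are active. The root-$n$ rate persists for all $s\log p\le n^{1-\eta}$, but the Cram\'er--Rao bound is in general unattainable once $s\log p\gg\sqrt n$. Coefficients too small to be detected act as a random effect, whose $j$th cumulant becomes a nuisance parameter when $s(\log p/n)^{j/2}\gg n^{-1/2}$. The efficiency bound therefore climbs a staircase of Bhattacharyya-type bounds. We prove a local asymptotic minimax lower bound for every step and construct a composite quantile estimator that attains it. This gives efficient confidence intervals at fixed levels and, for heavy-tailed Tukey lambda models, at arbitrarily extreme levels. For tail index regression the steps are $1,5/4,49/36,\ldots$, and for Pareto tails with a covariate-dependent scale the second step can be infinite.
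\end{abstract}

\textit{Keywords}: Bhattacharyya bound; Extreme quantile; High-dimensional inference; Local asymptotic minimax; Partially parametric model.

\section{Introduction}

Conditional quantiles at very high levels describe large losses, severe weather and poor health outcomes. Few observations lie near these levels, so estimation relies on extrapolation; see \cite{Ch05} and \cite{WLH12}. To accommodate many covariates, \cite{ZSLT21} proposed the quantile index regression (QIR)
\begin{equation}\label{model}
Q_Y(\tau|\bX)=Q(\tau,\bbeta'\bX),\qquad \tau\in\cI=(\tau_L,\tau_U),
\end{equation}
where $Q$ is a known quantile function with $d$ indices, $\bbeta$ is a matrix with $d$ columns, and nothing is assumed outside $\cI$. They named inference at extreme quantiles with high-dimensional data as an open problem. They proved asymptotic normality of a composite quantile regression (CQR) estimator in fixed dimension, and an error bound of order $\sqrt{s\log p/n}$ when $s$ of $p$ covariates are active. Such a bound gives no confidence interval, and it does not say how accurately a conditional quantile can be estimated. For other tail models, \cite{TWL24} have since obtained convergence rates, and \cite{STW24} and \cite{CZ26} have developed high-dimensional inference.

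Two approaches in the literature lead to root-$n$ inference in sparse models. The first removes the first-order bias of a regularized estimator \citep{ZZ14,vdG14,BCK19}, and it attains the Cram\'er--Rao bound when $s\log p=o(\sqrt n)$ \citep{JvdG18}. Beyond that range some knowledge of the design is indispensable \citep{CG17}. For the Gaussian linear model with known design, the Cram\'er--Rao bound remains attainable up to nearly linear sparsity \citep{JM18}, and one might expect the same of other smooth models.

The second approach uses estimating equations that are orthogonal to the nuisance parameter to a higher order \citep{WL96,MSZ18,BJW24}. It tolerates a larger $s$, but the order must grow as $s$ approaches $n$, and the variance grows with it. To our knowledge, it has not been determined how much of this loss is necessary in a sparse model.

This paper answers the question for model \eqref{model} with independent high-dimensional covariates. Let $\lambda=\sqrt{\log p/n}$, and suppose that the integer $k\ge1$ satisfies
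\begin{equation}\label{order}
\sqrt n\,s\lambda^{k}\to\infty\qquad\text{and}\qquad \sqrt n\,s\lambda^{k+1}\to0 .
\end{equation}
Let $v_k$ be the semiparametric Cram\'er--Rao bound after a small random effect, with unknown cumulants of orders $2,\ldots,k$, has been added to the indices. The three main contributions are as follows.
\begin{itemize}
\item[(a)] Section 2.2 shows that no estimator has a local minimax variance below $v_k$, even though the model is exactly sparse and correctly specified, and even if the design distribution is known.
\item[(b)] Section 2.3 constructs an estimator that attains $v_k$ and gives uniformly valid confidence intervals. If $p$ is polynomial in $n$, there are just two steps: $v_1$ for $s\log p\ll\sqrt n$, and $v_2$ on the whole range $\sqrt n\ll s\log p\le n^{1-\eta}$. In that case the cost of second-order orthogonality must be paid, and the cost of all higher orders can be avoided.
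\item[(c)] Section 4 verifies the conditions for the Tukey lambda distribution and evaluates the bounds in three other models. For the normal tail model in Example 1 of \cite{ZSLT21}, assumed above the median, the optimal variance jumps from $2\pi/(\pi+2)$ to $2\pi/(\pi+1)$.
\end{itemize}

Several ingredients come from earlier work. Higher-order scores are due to \cite{Bh46}, and their connection with small random effects goes back to \cite{Cox83} and \cite{Ch84}. That a weak sparse signal can be confused with a larger Gaussian noise variance underlies the lower bounds of \cite{ITV10} and \cite{VG18}. We use their second-moment method, and extend the effect to general families and higher cumulants. Estimating polynomial bias terms from independent subsamples follows \cite{Ro08} and \cite{KL23}.

Section 3 comments on implementation, Section 5 concludes, and the proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm of a vector or coefficient matrix, and $\|\cdot\|_{\rm op}$ and $\sigma_{\min}$ for the operator norm and smallest eigenvalue. Coefficient matrices are identified with vectors when convenient. For a multi-index $\alpha\in\mathbb N^d$, the symbols $|\alpha|$, $\alpha!$, $\bdelta^\alpha$ and $\partial^\alpha$ have their usual meanings. The standard normal distribution function is $\Phi$, and $c,C$ are positive constants that do not depend on $n$.

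\section{Efficient inference for quantile index regression}

\subsection{Model and higher-order scores}

We observe $n$ independent copies of $(Y,\bX)$ satisfying \eqref{model}, where $0\le\tau_L<\tau_U\le1$ and $d$ is fixed. Link functions are absorbed into $Q$. Throughout, $Q$ is infinitely differentiable on $(0,1)\times\mathbb R^d$ with $\partial_\tau Q>0$, and $F(\cdot,\bgamma)$ is the distribution function corresponding to $Q(\cdot,\bgamma)$.

\begin{assumption}\label{A1}
The covariates are $\bX=(\bZ',X_1,\ldots,X_p)'$. The vector $\bZ$ is bounded, its first entry is one, and $E(\bZ\bZ')$ is positive definite. The $X_j$'s are i.i.d., bounded and independent of $\bZ$, with mean zero and variance one. The laws of $\bZ$ and $X_1$ do not depend on $n$. Moreover $s\to\infty$ and, for some $\eta\in(0,1)$, $p\ge n^{1+\eta}$ and $s\log p\le n^{1-\eta}$.
\end{assumption}

Let $\bbeta_j\in\mathbb R^d$ be the coefficient of $X_j$, and call $\{j:\bbeta_j\ne0\}$ the support of $\bbeta$. We make inference at a fixed point $\bx_0=(\mathbf z_0',0,\ldots,0)'$ with first entry one. Thus $\bZ$ holds the focal covariates, and the others are set at their means.

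Fix compact convex sets $\Gamma\subset\operatorname{int}\Gamma^+\subset\mathbb R^d$, and let $\Pi$ be the projection onto $\Gamma^+$. Denote by $\cP_n$ the set of laws satisfying \eqref{model} for which the support has at most $s$ elements, $\bbeta'\bx_0\in\Gamma$, and $P(\bbeta'\bX\notin\Gamma)\le n^{-2}$. The target is
\[
\psi=h_n(\bbeta'\bx_0).
\]
We assume that on $\Gamma^+$, uniformly in $n$, the function $h_n$ has bounded first and second derivatives and $\|\nabla h_n\|\ge c$. The main example is $h_n=Q(\tau^*,\cdot)$, and levels tending to one are treated in Corollary \ref{cor2}.

Suppose that a quantile is computed at the index $\bgamma$ while the true index is $\bgamma+\bdelta$. Its actual level is
\[
G(u;\bgamma,\bdelta)=F\{Q(u,\bgamma),\bgamma+\bdelta\},\qquad 0<u<1,
\]
and we set $G(0;\cdot,\cdot)=0$ and $G(1;\cdot,\cdot)=1$. Let $\cT$ be an open interval or a finite set of levels, and call the components of $(0,1)\setminus\cT$ its gaps. The likelihood ratio carried by these levels is
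\[
L^{\cT}(u;\bgamma,\bdelta)=
\begin{cases}
\partial_uG(u;\bgamma,\bdelta), & u\in\cT,\\
\{G(b;\bgamma,\bdelta)-G(a;\bgamma,\bdelta)\}/(b-a), & u\text{ in a gap with endpoints }a<b.
\end{cases}
\]
Its Taylor coefficients $\ell^{\cT}_\alpha(u,\bgamma)=\partial_{\bdelta}^\alpha L^{\cT}(u;\bgamma,0)/\alpha!$ are the Bhattacharyya scores. Those with $|\alpha|=1$ form the ordinary score $\dot\ell^{\cT}\in\mathbb R^d$.

\begin{assumption}\label{A2}
For each integer $D$ there are $\delta_0>0$ and $H\in L^5(0,1)$ such that, for $\bgamma\in\Gamma^+$ and $\|\bdelta\|\le\delta_0$, the function $L^{\cI}(\cdot;\bgamma,\bdelta)$ is a positive probability density, and $1/L^{\cI}+\sum_{|\alpha|\le D+1}|\partial^\alpha_{\bdelta}L^{\cI}|\le H$.
\end{assumption}

\begin{assumption}\label{A3}
There is a finite set $\cT_0\subset\cI$ with $\sum_{\tau\in\cT_0}|Q(\tau,\bgamma_1)-Q(\tau,\bgamma_2)|^2\ge c\|\bgamma_1-\bgamma_2\|^2$ for all $\bgamma_1,\bgamma_2\in\Gamma^+$.
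\end{assumption}

Assumption \ref{A2} holds automatically if $0<\tau_L<\tau_U<1$. Assumption \ref{A3} is a quantitative form of the identification condition of \cite{ZSLT21}, and it is used only for a pilot estimator.

Let $\omega_j$ be the $j$th cumulant of $X_1$, and put $\cA_k=\{\alpha:2\le|\alpha|\le k,\ \omega_{|\alpha|}\neq0\}$. Define the augmented score and information by
\begin{equation}\label{score}
\bW^{\cT}(\bX,u)=\Big(\bX\otimes\dot\ell^{\cT},\ (\ell^{\cT}_\alpha)_{\alpha\in\cA_k}\Big),
\qquad
\Omega^{\cT}_k(\bbeta)=E\int_0^1\bW^{\cT}\bW^{\cT\prime}\,du,
\end{equation}
where the scores are evaluated at $(u,\Pi\bbeta'\bX)$. With $\be=(\bx_0\otimes\nabla h_n(\bbeta'\bx_0),\mathbf 0)$, let
\[
v_k^{\cT}(\bbeta)=\be'\{\Omega_k^{\cT}(\bbeta)\}^{-1}\be .
\]
The superscript is dropped when $\cT=\cI$. Then $v_1$ is the usual semiparametric bound, and $v_1\le v_2\le\cdots$. We have $v_k=v_1$ if and only if the usual efficient influence function is uncorrelated with all the added scores.

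\subsection{Local asymptotic minimax lower bound}

Let $\bbeta_0$ be a coefficient matrix, possibly depending on $n$, whose support has at most $s/2$ elements. Suppose that $\bbeta_0'\bx_0$ and, almost surely, $\bbeta_0'\bX$ lie in a fixed compact subset of $\operatorname{int}\Gamma$. Consider the neighborhood
\[
\mathcal N_n=\big\{P\in\cP_n:\ \|\bbeta-\bbeta_0\|\le\sqrt{s\log p/n}\big\}.
\]

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and $\sqrt n\,s\lambda^k\to\infty$. Let $\widehat\psi$ be any estimator, which may use $\bbeta_0$ and the law of $\bX$, and let $z>0$.
\begin{itemize}
\item[(i)] If $\sigma_{\min}\{\Omega_k(\bbeta_0)\}\ge c$, then
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal N_n}P\Big\{|\widehat\psi-\psi|\le z\sqrt{v_k(\bbeta_0)/n}\Big\}\le2\Phi(z)-1 .
\]
\item[(ii)] If, at $\bbeta_0$, a bounded sequence $\ba_n$ satisfies $\be'\ba_n=1$ and $\ba_n'\Omega_k\ba_n\to0$, then $\inf_{P\in\mathcal N_n}P\{\sqrt n|\widehat\psi-\psi|\le z\}\to0$.
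\end{itemize}
\end{theorem}

The reason is as follows. Coefficients that are a small multiple of $\lambda$ cannot be located among the $p$ candidates. Their joint contribution to the indices is then indistinguishable from a random effect independent of $\bX$. Its $j$th cumulants can be moved freely within a range of order $s\lambda^j$, so they act as nuisance parameters whenever this range is wider than $n^{-1/2}$.

\subsection{Efficient composite quantile estimation}

We estimate the first $k$ cumulants of this random effect together with the detectable coefficients. Its moments of order above $k$ need not be negligible, but up to $o(n^{-1/2})$ they are known polynomials of those cumulants. This is why they cost no efficiency.

Fix a finite grid $\cT\subset\cI$ and put $D=\max\{k,\lceil5/\eta\rceil\}$. When $\sqrt n\,s\lambda^{k+1}\to0$, we can choose a subsample size $m$ with
\begin{equation}\label{m}
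n/\log n\le m=o(n)\qquad\text{and}\qquad \sqrt n\,s(\log p/m)^{(k+1)/2}\to0 .
\end{equation}
Below, $\mathbb P_m$ is the average over a subsample of size $m$. Each of Steps 1--3, and each update in Step 4, uses a fresh subsample.

\medskip\noindent\textit{Step 1 (pilot).} With $\rho_\tau(x)=x\{\tau-I(x<0)\}$, let $\widetilde\bbeta$ minimize the CQR loss $\mathbb P_m\sum_{\tau\in\cT_0}\rho_\tau\{Y-Q(\tau,\Pi\bb'\bX)\}$ over all $\bb$ with support size at most $s$ and $\|\bb\|\le\log n$. For each remaining observation put $\widetilde\bgamma=\Pi\widetilde\bbeta'\bX$. Let $\widetilde U$ be the midpoint of the gap $(a,b)$ of $\cT$ with $Q(a,\widetilde\bgamma)<Y\le Q(b,\widetilde\bgamma)$, where $Q(0,\cdot)=-\infty$ and $Q(1,\cdot)=\infty$.

\medskip\noindent\textit{Step 2 (screening).} For $j$ outside the support of $\widetilde\bbeta$, compute $T_j=\mathbb P_m\{X_j\dot\ell^{\cT}(\widetilde U,\widetilde\bgamma)\}$. Let $S$ consist of that support and the $s$ indices with the largest $\|T_j\|$. Write $\bX_S=(\bZ',(X_j)_{j\in S})'$.

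\medskip\noindent\textit{Step 3 (moment equations).} Let $\widetilde\bW(\bX,u)$ be the score at \eqref{score} with $\widetilde\bbeta$ and $\bX_S$ in place of $\bbeta$ and $\bX$. The working parameter $\bth=(\Delta,\bkappa)$ consists of a correction $\Delta$ to the coefficients of $\bX_S$ and cumulants $\bkappa=(\kappa_\alpha)_{\alpha\in\cA_k}$. Define the moment polynomials $M_\alpha$ by
\[
\sum_\alpha M_\alpha(\boldsymbol\mu,\bkappa)\frac{\mathbf t^\alpha}{\alpha!}=\exp\Big(\boldsymbol\mu'\mathbf t+\sum_{\alpha\in\cA_k}\kappa_\alpha\frac{\mathbf t^\alpha}{\alpha!}\Big),
\]
and let
\[
\phi(\bX;\bth)=\sum_{1\le|\alpha|\le D}M_\alpha(\Delta'\bX_S,\bkappa)\int_0^1\widetilde\bW(\bX,u)\,\ell_\alpha^{\cT}(u,\widetilde\bgamma)\,du .
\]
This is a polynomial in $\bth$ with no constant term. Write it as $\sum_{l=1}^D\phi_l[\bth,\ldots,\bth]$, where $\phi_l$ is symmetric and $l$-linear and depends on $\bX$. The linear part is the matrix $\phi_1=\int\widetilde\bW\widetilde\bW'du$. Put $A=(\mathbb P_m\phi_1)^{-1}$.

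\medskip\noindent\textit{Step 4 (updates).} Start from $\widehat\bth^{(0)}=0$. For $r=1,\ldots,D$, take $D$ copies $\bth_1,\ldots,\bth_D$ of $\widehat\bth^{(r-1)}$ computed from disjoint subsamples, and set
\begin{equation}\label{update}
\widehat\bth^{(r)}=\bth_1+A\,\mathbb P_m\Big\{\widetilde\bW(\bX,\widetilde U)-\sum_{l=1}^D\phi_l[\bth_1,\ldots,\bth_l]\Big\}.
\end{equation}
The last update averages over all $N=n-O(m)$ unused observations. Write $\widehat\bth^{(D)}=(\widehat\Delta,\widehat\bkappa)$ and $\widehat\bgamma_0=\Pi\{(\widetilde\bbeta+\widehat\Delta)'\bx_0\}$. The estimator is $\widehat\psi=h_n(\widehat\bgamma_0)$. Its variance is estimated by $\widehat v=\widehat\be'A\widehat\be$, where $\widehat\be$ is $\be$ evaluated at $\widehat\bgamma_0$ and restricted to the retained coordinates.

\medskip
For $c>0$, let $\cP_n(c)$ be the set of $P\in\cP_n$ with $\sigma_{\min}\{\Omega_k(\bbeta)\}\ge c$. We say that grids fill $\cI$ if the largest distance from a point of $\cI$ to the grid tends to zero.

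\begin{theorem}\label{thm2}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and $\sqrt n\,s\lambda^{k+1}\to0$. For every sufficiently fine fixed grid $\cT$, uniformly over $\cP_n(c)$,
\[
\sqrt{n/\widehat v}\,(\widehat\psi-\psi)\to N(0,1)\ \text{in distribution},\qquad \widehat v-v_k^{\cT}(\bbeta)\to0\ \text{in probability}.
\]
Moreover, $\sup_n\sup_{\cP_n(c)}|v_k^{\cT}(\bbeta)-v_k(\bbeta)|\to0$ as $\cT$ fills $\cI$.
\end{theorem}

The two theorems together identify the efficiency bound.

\begin{corollary}\label{cor1}
Suppose that Assumptions \ref{A1}--\ref{A3} and \eqref{order} hold. If $\cT$ fills $\cI$ slowly enough as $n\to\infty$, then $\sqrt{n/v_k(\bbeta)}\,(\widehat\psi-\psi)\to N(0,1)$ uniformly over $\cP_n(c)$, and $\widehat\psi$ attains equality in Theorem \ref{thm1}(i) for every $z>0$.
\end{corollary}

Corollary \ref{cor1} covers all sequences $(s,p)$ in Assumption \ref{A1} except those for which some $\sqrt n\,s\lambda^j$ has a finite positive limit point, provided that $k$ is chosen along subsequences. No logarithmic factor separates the two conditions in \eqref{order}. If $\log p=O(\log n)$, then $\sqrt n\,s\lambda^3\to0$, so $k\le2$. The higher steps occur when $\log p$ grows like a power of $n$.

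\section{Implementation issues}

The best-subset estimator in Step 1 makes the theory self-contained, but it is expensive. The proof uses only that its support has at most $s$ elements and that $\|\widetilde\bbeta-\bbeta\|\le n^{-\eta/5}$ with probability tending to one. The regularized CQR estimator of \cite{ZSLT21}, truncated to its $s$ largest rows, can be used whenever their Theorem 4 applies. Steps 2--4 take polynomial time. The integrals in them are finite sums over the gaps of $\cT$, and the response enters only through its position among the fitted quantiles.

The main hyper-parameter is $k$, and it is determined by an upper bound $s$ on the sparsity. Theorem \ref{thm2} needs only the second condition in \eqref{order}, so a larger $k$ gives valid but longer intervals as long as $\Omega_k$ remains nonsingular. The law of $\bX$ enters the procedure only through the list of vanishing cumulants in $\cA_k$. Since $\omega_2=1$, no such knowledge is needed for $k\le2$. The number of subsamples is bounded but large, and we make no claim about finite-sample performance.

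\section{Application to specific quantile functions}

The Tukey lambda model is
\[
Q(\tau,\bgamma)=\theta_1+\theta_2\frac{\tau^{\theta_3}-(1-\tau)^{\theta_3}}{\theta_3},\qquad \theta_j=g_j(\gamma_j),
\]
where the $g_j$'s are smooth with nonvanishing derivatives, $g_2>0$ and $g_3<1$. This includes the softplus links of \cite{ZSLT21}.

\begin{lemma}\label{tukey}
Consider the Tukey lambda model under Assumption \ref{A1}.
(i) Assumption \ref{A3} holds.
(ii) Assumption \ref{A2} holds for every $\cI$ if $\theta_3<0$ on $\Gamma^+$.
(iii) For each $k$ there are a finite set $\mathcal E_k\subset\mathbb R$ and $c_0>0$ with the following property. If the distance from $\theta_3(\Pi\bbeta'\bX)$ to $\mathcal E_k$ is at least $\varepsilon>0$ with probability at least $1-c_0$, then $\sigma_{\min}\{\Omega_k(\bbeta)\}\ge c(\varepsilon)>0$.
\end{lemma}

Suppose that $\theta_3<0$ on $\Gamma^+$, and let $\tau_n\to1$ and $t_n=-\log(1-\tau_n)$. Factoring $(1-\tau_n)^{\theta_3}$ out of $Q$ shows that $h_n=t_n^{-1}\log Q(\tau_n,\cdot)$ converges to $-\theta_3$ in $C^2(\Gamma^+)$. Hence $h_n$ is an admissible target, and we obtain the following result.

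\begin{corollary}\label{cor2}
Consider the Tukey lambda model with $\tau_U=1$ and $\theta_3<0$ on $\Gamma^+$, under the conditions of Corollary \ref{cor1}. For every sequence $\tau_n\to1$, uniformly over $\cP_n(c)$,
\[
\frac{\sqrt n}{t_n\sqrt{\widehat v}}\,\log\frac{Q(\tau_n,\widehat\bgamma_0)}{Q(\tau_n,\bbeta'\bx_0)}\to N(0,1)
\]
in distribution, and the estimator attains the bound of Theorem \ref{thm1}(i).
\end{corollary}

In the next three examples we take $\bZ=1$, so $\bx_0$ is the mean of the covariates. Assumptions \ref{A2} and \ref{A3} follow directly from the formulas.

\begin{example}[Normal tail]\rm
Let $Q(\tau,\gamma)=\gamma+\Phi^{-1}(\tau)$ and $\cI=(1/2,1)$, and let $\psi$ be any conditional quantile with level in $\cI$. With $y=\Phi^{-1}(u)$, the scores $(\ell_1,\ell_2)$ equal $(y,(y^2-1)/2)$ for $u>1/2$ and $(-\sqrt{2/\pi},0)$ otherwise. Thus $\int\ell_1^2=1/2+1/\pi$, $\int\ell_1\ell_2=(8\pi)^{-1/2}$ and $\int\ell_2^2=1/4$, which gives
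\[
v_1=\frac{2\pi}{\pi+2}\qquad\text{and}\qquad v_2=\frac{2\pi}{\pi+1}.
\]
For $\cI=(0,1)$ the scores are multiples of the Hermite polynomials, which are orthogonal, so $v_k=1$ for all $k$. This explains why the staircase is not seen in the Gaussian linear model.
\end{example}

\begin{example}[Tail index regression]\rm
Let $Q(\tau,\gamma)=(1-\tau)^{-\exp(\gamma)}$, $\cI=(0,1)$ and $h_n(\gamma)=\gamma$. This is the exact Pareto case of the model of \cite{WT09}. With the Laguerre polynomials $\mathcal L_j$ evaluated at $-\log(1-u)$, we have $L=\sum_{j\ge0}(1-e^\delta)^j\mathcal L_j$. Suppose that $\omega_2,\ldots,\omega_k$ are nonzero. Then $v_k$ is the smallest value of $\int\chi^2du$ subject to $\int\chi L\,du=\delta+O(\delta^{k+1})$. Since $\delta=-\sum_{j\ge1}(1-e^\delta)^j/j$ and the $\mathcal L_j$'s are orthonormal,
\[
v_k=1+\frac14+\cdots+\frac1{k^2}.
\]
The same calculation shows that a score orthogonal to order $j$ has variance at least $\sum_{i\le j}i^{-2}$. For polynomial $p$, our estimator has variance $5/4$ on the whole range $\sqrt n\ll s\log p\le n^{1-\eta}$.
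\end{example}

\begin{example}[Pareto tail with unknown scale]\rm
Let $Q(\tau,\bgamma)=e^{\gamma_1}(1-\tau)^{-\exp(\gamma_2)}$ and $\tau_L>0$. The survival function $\bar F$ satisfies
\[
\partial_1^2\bar F=e^{-\gamma_2}\partial_1\bar F\qquad\text{and}\qquad \partial_1\partial_2\bar F=e^{-\gamma_2}\partial_2\bar F-\partial_1\bar F .
\]
If $\bbeta_0'\bX$ is constant, both ordinary scores therefore lie in the span of the second-order ones, and Theorem \ref{thm1}(ii) applies with $k=2$. When $s\log p\gg\sqrt n$, no conditional quantile in the tail can be estimated at the root-$n$ rate uniformly over $\mathcal N_n$.
\end{example}

\section{Conclusions and discussions}

This paper determines the efficiency bound of high-dimensional QIR with independent covariates and gives an estimator that attains it. Beyond $s\log p\asymp\sqrt n$, a correctly specified sparse model behaves locally like a model with unobserved heterogeneity. Whether this costs nothing, a constant factor or the root-$n$ rate depends on the higher-order scores of the quantile function.

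Two questions remain open. The first concerns dependent covariates. The undetected effects may then be heteroscedastic given the selected covariates, and we do not know the exact bound. The second concerns the boundaries $s\lambda^j\asymp n^{-1/2}$, where the $j$th cumulants range over a bounded set on the local scale and the limiting problem should be a constrained Gaussian shift.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix: Technical details}

\subsection{Preliminaries}

By Assumption \ref{A1} and Hoeffding's inequality, every coefficient matrix $\bb$ satisfies
\begin{equation}\label{subg}
E\|\bb'\bX\|^2\ge c\|\bb\|^2,\qquad P(\|\bb'\bX\|>x\|\bb\|)\le Ce^{-cx^2},\qquad E\|\bb'\bX\|^q\le C_q\|\bb\|^q .
\end{equation}
By independence, the $\alpha$th cumulant of $\sum_{j\in J}\bb_jX_j$ is
\begin{equation}\label{cum}
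\omega_{|\alpha|}\sum_{j\in J}\bb_j^\alpha .
\end{equation}
The $\alpha$th moment of a random vector equals its $\alpha$th cumulant plus a polynomial in lower-order cumulants, including the mean, all of whose terms have degree at least two.

The likelihood ratios are controlled only for small $\bdelta$. In the proofs we compose them with a smooth, compactly supported map that equals the identity near zero and takes values in a sufficiently small ball. The scores do not change. The resulting functions, denoted by the same symbols, are densities in $u$ for all $\bdelta\in\mathbb R^d$, and they obey the bounds of Assumption \ref{A2} globally, up to a constant factor. For a finite grid, $H$ can be taken to be constant.

\begin{lemma}\label{cont}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
(a) For a fixed finite grid, $\|\Omega_k^{\cT}(\bb_1)-\Omega_k^{\cT}(\bb_2)\|_{\rm op}\le C\|\bb_1-\bb_2\|$.
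(b) We have $\sup_{n,\bbeta}\|\Omega_k^{\cT}(\bbeta)-\Omega_k(\bbeta)\|_{\rm op}\to0$ as the grid $\cT$ fills $\cI$. The same holds for $\cT=\cI_\varepsilon:=(\tau_L-\varepsilon,\tau_U+\varepsilon)\cap(0,1)$ as $\varepsilon\downarrow0$.
(c) Each $j$ outside the support of $\bbeta$ contributes a separate diagonal block to $\Omega_k^{\cT}(\bbeta)$.
\end{lemma}

\begin{proof}
For a unit vector $\bv$ we have $\bv'\bW^{\cT}=\sum_\alpha c_\alpha(\bX)\ell_\alpha^{\cT}$, where each $c_\alpha$ is a linear form or a constant, with moments bounded by \eqref{subg}. Part (a) follows because $\ell_\alpha^{\cT}$ is bounded and Lipschitz in $\bgamma\in\Gamma^+$.

For (b) it suffices that $\ell_\alpha^{\cT}\to\ell_\alpha$ in $L^2(0,1)$, uniformly on $\Gamma^+$. For $\cI_\varepsilon$ this follows from the smoothness of $G$ near the endpoints of $\cI$ that lie in $(0,1)$. For a grid, $\ell_\alpha^{\cT}$ is obtained by averaging $\ell_\alpha$ over the gaps of $\cT$. These averaging operators are contractions, and they converge to the identity on every $L^2$ function that is constant on each gap of $\cI$. The convergence is uniform on $\{\ell_\alpha(\cdot,\bgamma):\bgamma\in\Gamma^+\}$, which is compact by dominated convergence.

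Part (c) holds because $X_j$ is centered and independent of the other covariates, and hence of $\bbeta'\bX$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\ba=\ba_n$ be bounded with $\be'\ba=1$ and $\ba'\Omega_k(\bbeta_0)\ba\to\iota\ge0$. We show that
\begin{equation}\label{goal}
\limsup_n\inf_{P\in\mathcal N_n}P(\sqrt n|\widehat\psi-\psi|\le z)\le2\Phi(z\sqrt\iota)-1 .
\end{equation}
This gives (ii). It also gives (i), by taking $\ba=\Omega_k^{-1}\be/v_k$ along subsequences on which $v_k$ converges.

Write $\ba=(\ba_\beta,(a_\alpha)_{\alpha\in\cA_k})$, and let $S_0$ be the support of $\bbeta_0$. By Lemma \ref{cont}(c), deleting the rows of $\ba_\beta$ with $j\notin S_0$ preserves $\be'\ba$ and does not increase $\ba'\Omega_k\ba$. So we assume that they vanish. Fix a small $\varepsilon>0$, and write $L$, $\ell_\alpha$ and $\bW$ for the quantities based on $\cI_\varepsilon$ and evaluated at $\bgamma_0=\bbeta_0'\bX$. Assumption \ref{A2} carries over to $\cI_\varepsilon$ by the smoothness of $G$. Passing to a subsequence, suppose that $\ba'\Omega_k^{\cI_\varepsilon}\ba\to\iota_\varepsilon$.

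\medskip\noindent\textbf{Hidden coefficients with prescribed cumulants.}
If $k=1$, no hidden coefficients are used and $\bzeta_t=0$ below. Let $k\ge2$. The vectors $(\partial\bb^\alpha/\partial b_l)_{\alpha\in\cA_k}$, for $\bb\in\mathbb R^d$ and $l\le d$, span $\mathbb R^{\cA_k}$, because a polynomial with zero gradient and no constant term is zero. Hence there is a fixed $M$ such that the map
\[
(\bb_1,\ldots,\bb_M)\mapsto\Big(\sum_{i=1}^M\bb_i^\alpha\Big)_{\alpha\in\cA_k}
\]
has a surjective derivative at some point $(\bb_1(0),\ldots,\bb_M(0))$.

Put $r=\lfloor\min\{s/(2M),\,p^{1/(2+2\eta)}\}\rfloor$. We claim that $\sqrt n\,r\lambda^k\to\infty$. For $k=2$ this follows from the hypothesis, $p^{1/(2+2\eta)}\ge\sqrt n$ and $n\lambda^2=\log p$. For $k\ge3$, the relations $\sqrt n\,s\lambda^3\to\infty$ and $s\lambda^2\le n^{-\eta}$ give $\log p\ge n^{2\eta}$ for large $n$, so that $r\asymp s$.

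Let $\lambda_0=c_1\lambda$, where $c_1>0$ is a small constant. By the implicit function theorem, for each fixed $t\in\mathbb R$ and large $n$ there are $\bb_i(t)=\bb_i(0)+O\{(\sqrt n\,r\lambda^k)^{-1}\}$ with
\begin{equation}\label{match}
\omega_{|\alpha|}\,r\lambda_0^{|\alpha|}\sum_{i=1}^M\{\bb_i(t)^\alpha-\bb_i(0)^\alpha\}=\frac{ta_\alpha}{\sqrt n},\qquad\alpha\in\cA_k .
\end{equation}
For $|\alpha|>k$ the left side is $O(\lambda/\sqrt n)$, and for all other $\alpha\notin\cA_k$ it is zero.

Choose $Mr$ disjoint blocks in $\{1,\ldots,p\}\setminus S_0$, each of size $B=\lfloor p/(2Mr)\rfloor$, and assign the value $\lambda_0\bb_i(t)$ to $r$ of them for each $i$. Let $J$ pick one index from each block, uniformly and independently. Define $\bbeta^{t,J}$ by adding these values, at the picked indices, to $\bbeta_0+t\ba_\beta/\sqrt n$. Its support has at most $s$ elements, and $\|\bbeta^{t,J}-\bbeta_0\|\le\sqrt s\lambda$ for small $c_1$ and large $n$. The corresponding target $\psi_t=\psi_0+t/\sqrt n+O(1/n)$ does not depend on $J$.

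\medskip\noindent\textbf{The submodel.}
Put $\bdelta=(\bbeta^{t,J}-\bbeta_0)'\bX$. Let $P_{t,J}$ be the law under which, given $\bX$, $U$ has density $L_J=L(\cdot;\bgamma_0,\bdelta)$ and $Y=Q(U,\bgamma_0)$. If $\|\bdelta\|$ is below a small constant, the conditional distribution function of $Y$ equals $F(\cdot,\bgamma_0+\bdelta)$ on $Q(\cI_\varepsilon,\bgamma_0)$. This set contains $Q(\cI,\bgamma_0+\bdelta)$, so \eqref{model} holds, and also $\bgamma_0+\bdelta\in\Gamma$. By \eqref{subg}, the complementary event has probability at most $C\exp(-cn^\eta)$. Replacing the conditional law on that event by $F(\cdot,\bgamma_0+\bdelta)$ gives a member of $\mathcal N_n$, and changes the law of the sample by $o(1)$ in total variation, uniformly in $J$. We may thus work with $P_{t,J}$.

\medskip\noindent\textbf{Reduction to a random effect.}
The contribution of the hidden coefficients to $\bdelta$ has a distribution that does not depend on $J$. Let $\bzeta_t$ have this distribution and be independent of $\bX$. Let $\bar P_t$ be the law under which $U$ has conditional density
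\[
\bar L_t=E\{L(\cdot;\bgamma_0,\ t\ba_\beta'\bX/\sqrt n+\bzeta_t)\mid\bX\},
\]
which depends on $\bX$ only through $\bX_{S_0}$.

Suppose that $J$ and $J'$ agree in exactly $R$ blocks, and let $\bzeta_*$ be the contribution of those blocks. Given $(\bX_{S_0},\bzeta_*)$, the variables $L_J(u)$ and $L_{J'}(u)$ are independent with a common mean $g(u)$. As a function of $\bzeta_*$, $g(u)$ is $CH(u)$-Lipschitz, and $E\{g(u)|\bX_{S_0}\}=\bar L_t(u)\ge c/H(u)$. Therefore
\[
E\int\frac{L_JL_{J'}}{\bar L_t}\,du=1+E\int\frac{\operatorname{var}\{g(u)|\bX_{S_0}\}}{\bar L_t(u)}\,du\le1+C\,E\|\bzeta_*\|^2\int H^3du\le1+C\lambda_0^2R .
\]
For independent $J$ and $J'$, $R$ is binomial with parameters $Mr$ and $1/B$. Hence
\[
1+\chi^2\big(E_JP_{t,J}^n,\ \bar P_t^n\big)\le E\exp(Cn\lambda_0^2R)\le\big(1+p^{Cc_1^2}/B\big)^{Mr}\le\exp\big(Cr^2p^{Cc_1^2-1}\big).
\]
Since $r^2\le p^{1/(1+\eta)}$, the right side tends to one when $c_1$ is small. Thus the total variation distance between $E_JP_{t,J}^n$ and $\bar P_t^n$ tends to zero for each $t$.

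\medskip\noindent\textbf{Local asymptotic normality.}
Expand $L$ to order $D$ in its last argument, with $D$ as in Section 2.3, and average over $\bzeta_t$. By \eqref{subg} and $s\lambda^2\le n^{-\eta}$, the remainder is at most $H(u)$ times a function of $\bX$ whose $L^3$ norm is $o(n^{-1/2})$.

Now compare the conditional moments of that argument at $t$ and at $0$. The means differ by $t\ba_\beta'\bX/\sqrt n$. By \eqref{cum} and \eqref{match}, the higher cumulants differ by $ta_\alpha/\sqrt n$ for $\alpha\in\cA_k$, and by $o(n^{-1/2})$ otherwise. All these cumulants are themselves $O(s\lambda^2)=o(1)$, so the nonlinear terms in the moments differ by $o(n^{-1/2})$ in $L^3$. Consequently
\[
\big|\sqrt n(\bar L_t-\bar L_0)-t\,\ba'\bW\big|\le H(u)\,\xi_n(\bX),\qquad E\xi_n^3\to0 .
\]
Moreover $1/\bar L_0\le CH$ and $|1/\bar L_0-1|\le CH^2\sqrt s\lambda$. Under $\bar P_0$, the variable $V=\ba'\bW/\bar L_0$ therefore has mean zero, variance tending to $\iota_\varepsilon$, and third absolute moment at most $C\int H^5$. The difference $\sqrt n(\bar L_t/\bar L_0-1)-tV$ has mean zero and tends to zero in $L^3(\bar P_0)$. Expanding the logarithm and applying Lyapunov's theorem gives
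\[
\log\frac{d\bar P_t^n}{d\bar P_0^n}=\frac t{\sqrt n}\sum_{i=1}^nV_i-\frac{t^2\iota_\varepsilon}2+o_p(1),\qquad\frac1{\sqrt n}\sum_{i=1}^nV_i\to N(0,\iota_\varepsilon).
\]

Suppose that $\iota_\varepsilon>0$. Under this expansion and $\sqrt n(\psi_t-\psi_0)\to t$, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vW96} states that
\[
\inf_{\mathcal F}\ \limsup_n\ \min_{t\in\mathcal F}\bar P_t^n(\sqrt n|\widehat\psi-\psi_t|\le z)\le2\Phi(z\sqrt{\iota_\varepsilon})-1,
\]
where $\mathcal F$ ranges over finite subsets of $\mathbb R$. The inequality also holds for $\iota_\varepsilon=0$. In that case the laws $\bar P_t^n$ merge in total variation, while the events are eventually disjoint for values of $t$ more than $2z$ apart.

By the reduction above, $\bar P_t^n$ can be replaced by $E_JP_{t,J}^n$, and an average over $J$ is at least the minimum over $J$. Finally, Lemma \ref{cont}(b) bounds $\iota_\varepsilon-\iota$ by a quantity that does not depend on the subsequence and tends to zero with $\varepsilon$. This proves \eqref{goal}.
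\end{proof}

\subsection{Proofs for efficient estimation}

Put $\epsilon=n^{-\eta/5}$. Then $\epsilon^D\le1/n$, $\sqrt{s\log p/m}=o(\epsilon^2)$ and $\epsilon^2/m=o(1/n)$. Throughout this subsection the conditions of Theorem \ref{thm2} hold, and all bounds are uniform over $\cP_n(c)$. By Lemma \ref{cont}(b), we may fix a grid with $\sigma_{\min}\{\Omega_k^{\cT}(\bbeta)\}\ge c/2$.

\begin{lemma}\label{pilot}
With probability tending to one, $\|\widetilde\bbeta-\bbeta\|\le\epsilon$.
\end{lemma}

\begin{proof}
By \eqref{subg} and the Paley--Zygmund inequality, $P(\|\bb'\bX\|\ge c\|\bb\|)\ge c$ for all $\bb$. In particular $\|\bbeta\|\le C$, so $\bbeta$ is feasible in Step 1.

When $\bbeta'\bX\in\Gamma$, the conditional density of $Y$ is bounded below near its quantiles at the levels in $\cT_0$, and all fitted quantiles are bounded. With Assumption \ref{A3}, the conditional excess risk of $\bb$ is then at least $c\|\Pi\bb'\bX-\bbeta'\bX\|^2$. This is at least $c\min\{\|(\bb-\bbeta)'\bX\|^2,1\}$, because $\Gamma\subset\operatorname{int}\Gamma^+$. The excess risk is therefore at least $c\min(\|\bb-\bbeta\|^2,1)-Cn^{-2}$.

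After subtracting $\sum_\tau\rho_\tau(Y)$, the loss is bounded and Lipschitz in $\bb'\bX$. Taking an $n^{-2}$-net for each support gives at most $p^{Cs}$ points. Hoeffding's inequality then bounds the uniform deviation of the empirical risk by $C\sqrt{s\log p/m}=o(\epsilon^2)$ with probability tending to one, and the lemma follows.
\end{proof}

Condition on such a pilot, and put $\bdelta=(\bbeta-\widetilde\bbeta)'\bX$. Outside an event of probability $O(n^{-2})$, we have $\bbeta'\bX\in\Gamma$, and $\|\bdelta\|$ is small enough that $\widetilde\bgamma=\widetilde\bbeta'\bX$ and $G(\tau;\widetilde\bgamma,\bdelta)\in\cI$ for all $\tau\in\cT$. Model \eqref{model} then gives $P\{Y\le Q(\tau,\widetilde\bgamma)|\bX\}=G(\tau;\widetilde\bgamma,\bdelta)$. At a cost of $O(1/n)$ in total variation, we may thus assume that
\begin{equation}\label{cells}
E\{f(\widetilde U)|\bX\}=\int_0^1f(u)L^{\cT}(u;\widetilde\bgamma,\bdelta)\,du
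\end{equation}
for all $\bX$ and all $f$ that are constant on each gap of $\cT$. By Lemma \ref{cont}(a), $\sigma_{\min}\{\Omega_k^{\cT}(\widetilde\bbeta)\}\ge c/3$ for large $n$.

\begin{lemma}\label{screen}
With probability tending to one, $\max_{j\notin S}\|\bbeta_j\|\le C\sqrt{\log p/m}$.
\end{lemma}

\begin{proof}
Let $g(\bgamma,\bdelta)=\int\dot\ell^{\cT}L^{\cT}du$. Its derivative in $\bdelta$ is Lipschitz and equals $\Lambda(\bgamma)=\int\dot\ell^{\cT}\dot\ell^{\cT\prime}du$ at zero. For $j$ outside the support of $\widetilde\bbeta$, the variable $X_j$ is independent of $(\widetilde\bgamma,\bdelta-\bbeta_jX_j)$. By \eqref{cells},
\[
ET_j=E\big[X_j\{g(\widetilde\bgamma,\bdelta)-g(\widetilde\bgamma,\bdelta-\bbeta_jX_j)\}\big]=E\{\Lambda(\widetilde\bgamma)\}\bbeta_j+O(\epsilon\|\bbeta_j\|).
\]
The matrix $E\Lambda(\widetilde\bgamma)$ is the intercept block of $\Omega_k^{\cT}(\widetilde\bbeta)$. Hence $\|ET_j\|\ge c\|\bbeta_j\|/4$, and $ET_j=0$ if $\bbeta_j=0$. By Hoeffding's inequality, $\max_j\|T_j-ET_j\|\le C\sqrt{\log p/m}$ with probability tending to one. If an active index $j$ is not selected, then one of the $s$ selected indices, say $j'$, is inactive. It follows that $\|T_j\|\le\|T_{j'}\|\le C\sqrt{\log p/m}$, which proves the claim.
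\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\widetilde\Omega=E\phi_1$. By Lemma \ref{cont}(c), it is a diagonal block of $\Omega_k^{\cT}(\widetilde\bbeta)$. The matrix $\phi_1$ is positive semidefinite, with dimension and norm at most $Cs$, and $\|\widetilde\Omega\|_{\rm op}\le C$. The matrix Bernstein inequality \citep{Tr12} gives $\|\mathbb P_m\phi_1-\widetilde\Omega\|_{\rm op}\le C\sqrt{s\log n/m}\le\epsilon$ with probability tending to one. We condition on Steps 1--3, and assume this bound and Lemmas \ref{pilot} and \ref{screen}. Then
\begin{equation}\label{A}
\|A\|_{\rm op}\le C\qquad\text{and}\qquad\|I-A\widetilde\Omega\|_{\rm op}\le C\epsilon .
\end{equation}
Write $\widetilde\bW=\widetilde\bW(\bX,\widetilde U)$. Each $\bv'\phi_l[\bth_1,\ldots,\bth_l]$ is a sum of a bounded number of terms. Each term is a bounded function times one factor for each of $\bv,\bth_1,\ldots,\bth_l$, and that factor is either a coordinate of the vector or a linear form in $\bX_S$ with coefficients taken from it. By \eqref{subg} and H\"older's inequality, for fixed arguments and unit $\bv$,
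\begin{equation}\label{multi}
E(\bv'\phi_l[\bth_1,\ldots,\bth_l])^2\le C\prod_{i=1}^l\|\bth_i\|^2\qquad\text{and}\qquad E(\bv'\widetilde\bW)^4\le C .
\end{equation}
In particular, the multilinear maps $\bar\phi_l=E\phi_l$ have bounded norms.

\medskip\noindent\textbf{The moment equations.}
Let $\Delta^*$ be the part of $\bbeta-\widetilde\bbeta$ that multiplies $\bX_S$. Then $\bdelta=\Delta^{*\prime}\bX_S+\bzeta$, where $\bzeta=\sum_{j\notin S}\bbeta_jX_j$ is centered and independent of $\bX_S$. Let $\bkappa^*$ consist of the cumulants of $\bzeta$ indexed by $\cA_k$, and put $\bth^*=(\Delta^*,\bkappa^*)$. By \eqref{cum}, $\|\bth^*\|\le2\epsilon$.

By Lemma \ref{screen} and \eqref{m}, every other cumulant of $\bzeta$ of order at most $D$ is bounded by $Cs(\log p/m)^{(k+1)/2}=o(n^{-1/2})$. Hence $E(\bdelta^\alpha|\bX_S)-M_\alpha(\Delta^{*\prime}\bX_S,\bkappa^*)$ is $o(n^{-1/2})$ in $L^2$ for $|\alpha|\le D$. Now insert
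\[
L^{\cT}=1+\sum_{1\le|\alpha|\le D}\ell_\alpha^{\cT}\bdelta^\alpha+O(\|\bdelta\|^{D+1})
\]
into \eqref{cells}. The function $\widetilde\bW(\bX,u)$ depends on $\bX$ only through $\bX_S$ and integrates to zero in $u$. Applying the Cauchy--Schwarz inequality to $\bv'\widetilde\bW(\bX,u)$ for each unit $\bv$, we obtain
\begin{equation}\label{momeq}
\Big\|E\widetilde\bW-\sum_{l=1}^D\bar\phi_l[\bth^*,\ldots,\bth^*]\Big\|=o(n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Bias.}
Given $\bth_1,\ldots,\bth_D$, the update \eqref{update} has mean
\[
\Psi(\bth_1,\ldots,\bth_D)=AE\widetilde\bW+(I-A\widetilde\Omega)\bth_1-A\sum_{l=2}^D\bar\phi_l[\bth_1,\ldots,\bth_l].
\]
This map is affine in each argument, and the copies are independent. So $\boldsymbol\mu_r=E\widehat\bth^{(r)}$ satisfies exactly $\boldsymbol\mu_r=\Psi(\boldsymbol\mu_{r-1},\ldots,\boldsymbol\mu_{r-1})$. By \eqref{A} and \eqref{multi}, the map $\bth\mapsto\Psi(\bth,\ldots,\bth)$ is $C\epsilon$-Lipschitz on the ball of radius $4\epsilon$. By \eqref{momeq}, it moves $\bth^*$ by $o(n^{-1/2})$. Starting from $\boldsymbol\mu_0=0$, induction gives
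\begin{equation}\label{bias}
\|\boldsymbol\mu_r-\bth^*\|\le C\epsilon^{r+1}+o(n^{-1/2}),\qquad 0\le r\le D .
\end{equation}

\medskip\noindent\textbf{Variance.}
We show by induction that $\|\operatorname{cov}(\widehat\bth^{(r)})\|_{\rm op}\le C/m$. If this holds at stage $r-1$, then \eqref{bias} gives $E\|\bth_i\|^2\le C\epsilon^2+Cs/m\le C\epsilon^2$. Decompose
\[
\widehat\bth^{(r)}-\boldsymbol\mu_r=A(\mathbb P_m-E)\widetilde\bW+R_1+R_2,
\]
where $R_1=\Psi(\bth_1,\ldots,\bth_D)-\boldsymbol\mu_r$ and $R_2=-A\sum_l(\mathbb P_m\phi_l-\bar\phi_l)[\bth_1,\ldots,\bth_l]$.

Fix a unit vector $\bv$. By \eqref{multi} and independence, $E(\bv'R_2)^2\le C\epsilon^2/m$. As a function of a single $\bth_i$, $\bv'\Psi$ is affine, and its coefficient vector has mean squared norm at most $C\epsilon^2$. This follows from \eqref{A} for the linear term, and from the presence of at least one other copy in each term with $l\ge2$. The Efron--Stein inequality therefore gives $E(\bv'R_1)^2\le C\epsilon^2/m$. The first term of the decomposition has covariance $O(1/m)$ in operator norm, which completes the induction.

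Since $\epsilon^2/m=o(1/n)$, the same bounds and \eqref{bias} at the last stage give, for each unit $\bv$,
\begin{equation}\label{linear}
\bv'(\widehat\bth^{(D)}-\bth^*)=\bv'A(\mathbb P_N-E)\widetilde\bW+o_p(n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Conclusion.}
We have $\bbeta'\bx_0=(\widetilde\bbeta+\Delta^*)'\bx_0$. Hence \eqref{linear} shows that $\widehat\bgamma_0-\bbeta'\bx_0=O_p(n^{-1/2})$, that the projection in $\widehat\bgamma_0$ is inactive with probability tending to one, and that
\[
\widehat\psi-\psi=\be'A(\mathbb P_N-E)\widetilde\bW+o_p(n^{-1/2}).
\]
Because $|L^{\cT}-1|\le C\|\bdelta\|$, we have $\|\operatorname{cov}(\widetilde\bW)-\widetilde\Omega\|_{\rm op}\le C\epsilon$. By \eqref{A} and Lemma \ref{cont}(a) and (c), both $\operatorname{var}(\be'A\widetilde\bW)$ and $\widehat v$ equal $v_k^{\cT}(\bbeta)+o_p(1)$, and $v_k^{\cT}(\bbeta)$ is bounded away from zero and infinity. Uniform asymptotic normality now follows from \eqref{multi}, the Berry--Esseen theorem and $N/n\to1$. The last claim of the theorem follows from Lemma \ref{cont}(b).
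\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The convergence in Theorem \ref{thm2} is uniform for each fixed grid and each $c$, so a diagonal argument gives the first claim. By Lemma \ref{cont}(a) and (b), $\|\Omega_k(\bbeta)-\Omega_k(\bbeta_0)\|_{\rm op}\to0$ uniformly on $\mathcal N_n$. Thus $\mathcal N_n\subset\cP_n(c/2)$ for large $n$, and $v_k(\bbeta)/v_k(\bbeta_0)\to1$ uniformly on $\mathcal N_n$. This gives the second claim.
\end{proof}

\subsection{Proof for the Tukey lambda distribution}

\begin{proof}[Proof of Lemma \ref{tukey}]
(i) By symmetry, we may suppose that $\cI$ contains levels $1/2<\tau_1<\tau_2<\tau_3$. Put $a=\theta_3-1<0$ and $q(u)=u^a+(1-u)^a$, so that $\partial_uQ=\theta_2q$. For $u>1/2$, let $x=\log\{u/(1-u)\}>0$ and $w=1/(1+e^{-ax})<1/2$. Then $\partial_a\log q=\log(1-u)+wx$, and its derivative in $x$ is $-u+w+axw(1-w)<0$.

It follows that the logarithm of $\{Q(\tau_3)-Q(\tau_2)\}/\{Q(\tau_2)-Q(\tau_1)\}$, which depends only on $\theta_3$, has a negative derivative. The three quantiles thus determine $\theta_3$, and then $\theta_2$ and $\theta_1$, as smooth functions. Compactness gives Assumption \ref{A3}.

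(ii) Write $\theta_3=-1/\nu$ with $\nu>0$, and put $\sigma=\nu\theta_2$, $\mu=\theta_1-\sigma$ and $x=(y-\mu)/\sigma$. For large $x$, the survival function solves
\[
\bar F=x^{-\nu}\big[1+x^{-1}\{(1-\bar F)^{-1/\nu}-1\}\big]^{-\nu}.
\]
By the analytic implicit function theorem, $\bar F$ is a convergent power series in $(x^{-\nu},x^{-1})$, and it depends analytically on $\nu$:
\begin{equation}\label{series}
\bar F=\sum_{j\ge1}x^{-j\nu}B_j(x^{-1};\nu),\qquad B_1=1 .
\end{equation}
The density is therefore $\nu\sigma^{-1}x^{-\nu-1}$ times a series of the same kind with constant term one. For $\|\bdelta\|\le\delta_0$, the likelihood ratio, its reciprocal and its derivatives up to order $D+1$ are $O\{y^{C\delta_0}(\log y)^{D+1}\}$. Since $y=Q(u,\bgamma)\le C(1-u)^{-C}$, this envelope is in $L^5$ for small $\delta_0$. The lower tail is symmetric, and the support is always $\mathbb R$, so Assumption \ref{A2} holds.

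(iii) We first show that, for irrational $\nu$, all derivatives of the density in $(\mu,\sigma,\nu)$ are linearly independent on every interval. It is enough to take $(\mu,\sigma)=(0,1)$. There, $\partial_\mu^a\partial_\sigma^b$ acts on a function of $(y-\mu)/\sigma$ as $\pm x^b\partial_x^{a+b}$ plus terms of lower order in $\partial_x$, and these operators are linearly independent. A nontrivial linear relation can therefore be written as
\[
\sum_{i=0}^l\mathcal D_i\,\partial_\nu^i\bar F=0,
\]
where the $\mathcal D_i$'s are differential operators in $x$ with polynomial coefficients and $\mathcal D_l\ne0$. By analyticity, the relation holds for all real $x$.

Insert \eqref{series}. The result is a convergent expansion in the terms $x^{-j\nu-i}(\log x)^b$ with $0\le b\le l$. The exponents $j\nu+i$ are distinct and only finitely many lie below any bound, so every coefficient must vanish. The terms containing $(\log x)^l$ give $\mathcal D_l\{x^{-j\nu}B_j(x^{-1};\nu)\}=0$ for every $j\ge1$.

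None of the $B_j$'s is zero. Indeed, treating $w=x^{-\nu}$ as a separate variable, the coefficient of $x^{-1}$ in \eqref{series} is $-\nu w\{(1-w)^{-1/\nu}-1\}$, which contains every power $w^j$ with $j\ge2$. The equation $\mathcal D_lf=0$ thus has infinitely many linearly independent solutions for large $x$, which is impossible.

Now fix a compact subinterval of $\cI$. Consider the Gram determinant on it of the scores with $1\le|\alpha|\le k$, taken with respect to $(\theta_1,\theta_2,\theta_3)$ at $(0,1,\theta_3)$. It is real analytic in $\theta_3\in\mathbb R$, and we have shown that it is not identically zero. Let $\mathcal E_k$ be the finite set of its zeros in $\theta_3(\Gamma^+)$. Linear independence of the scores up to order $k$ is unaffected by location, scale or a smooth invertible reparametrization. By compactness, the Gram matrix of $\{\ell_\alpha(\cdot,\bgamma):1\le|\alpha|\le k\}$ has smallest eigenvalue at least $c_\varepsilon>0$ whenever $\bgamma\in\Gamma^+$ and $\theta_3$ is at distance at least $\varepsilon$ from $\mathcal E_k$.

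Finally, for a unit vector $\bv$ write $\bv'\bW=\sum_\alpha c_\alpha(\bX)\ell_\alpha$. By \eqref{subg} and the Cauchy--Schwarz inequality,
\[
\bv'\Omega_k(\bbeta)\bv\ge c_\varepsilon\Big\{E\sum_\alpha c_\alpha(\bX)^2-C\sqrt{c_0}\Big\}\ge c_\varepsilon(c-C\sqrt{c_0}),
\]
which is positive for small $c_0$.
\end{proof}

\end{document}
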